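# The Optimal Cost of Adversarial Attacks on Online Learning to Rank with Click Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who edits clicks can keep an unattractive item in the list of a UCB-based ranker at logarithmic cost. Zuo et al. (2023) proved this for UCB, PBM-UCB and CascadeUCB, and asked whether their costs are optimal. We determine the exact asymptotic cost for all three learners when the attacker, like theirs, does not know the horizon $T$. It is
$$\frac{c\log T}{\kappa_K\mu_L^2}\sum_{a=K}^{L-1}\mu_a ,$$
where $\mu_1\ge\dots\ge\mu_{L-1}>\mu_L$ are the attraction probabilities, item $L$ is the target, $K$ is the list length, $\kappa_K$ is the last position weight, and $c$ is the exploration constant. A parameter-free attack attains this cost, and the lower bound holds almost surely for every attack. We then show that knowing $T$ can make attacks on rankings cheaper by an unbounded factor. In the position-based model, it removes the factor $1/\kappa_K$. In the cascade model, it can save a factor of order $K$, and our attack is within a factor of two of optimal.

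## 1 Introduction

In online learning to rank (OLTR), a learner repeatedly displays $K$ of $L$ items and improves its list from user clicks [11, 12]. Since clicks can be forged or suppressed, a basic measure of a ranker's vulnerability is the number of edits needed to keep a chosen item on display.

Zuo et al. [1] gave attacks that use only valid binary feedback. Their cost bounds have leading term proportional to $\sum_{a<L}(\Delta_a+\Delta_0)\Delta_0^{-2}\log T$, where $\Delta_a=\mu_a-\mu_L$ and $\Delta_0$ is a parameter. Their analysis pushes empirical means $\Delta_0$ below that of the target, which requires $\Delta_0\le\mu_L$. Each summand is therefore at least $\mu_a/\mu_L^2$. They left lower bounds open.

For a single-item list, a lower bound follows by inspecting the last round in which the target is played. For longer lists this argument is far from tight, because the price of lowering an item's index depends on where the item is shown. A missing click counts for more at a prominent position. In the cascade model, one erased click can give a zero to $K$ items at once. We show that a horizon-free attacker cannot profit from either effect, while an attacker who knows $T$ can profit from both.

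**Table 1: Asymptotic attack cost, in units of $\log T/\mu_L^2$.**

| Learner | Bound of [1] at $\Delta_0=\mu_L$ | Horizon-free optimum | Known-horizon optimum |
|---|---|---|---|
| UCB ($c=9/4$) | $3\sum_{a<L}\mu_a$ | $c\sum_{a<L}\mu_a$ | $c\sum_{a<L}\mu_a$ |
| PBM-UCB | $\frac{c}{\kappa_K^2}\sum_{a<L}\mu_a$ | $\frac{c}{\kappa_K}\sum_{a=K}^{L-1}\mu_a$ | between $\frac{c(L-K)\mu_{L-1}}{11\kappa_*}$ and $\frac{cL\mu_1}{\kappa_*}$ |
| CascadeUCB | $3\sum_{a<L}\mu_a$ (for $c=9/4$) | $c\sum_{a=K}^{L-1}\mu_a$ | between $c\Gamma/2$ and $c\Gamma$ |

Here $\kappa_*=\sum_k\kappa_k^2/\sum_k\kappa_k$, and $\Gamma\le\max\{1,(L-K)/K\}$ is defined in (3).

**Contributions.**

1. We find the *exact horizon-free cost* for all three learners (Theorem 1). This improves the asymptotic bounds of Theorems 1–3 in [1] and answers the question of their optimality. The lower bound charges the attacker for each pause between observations of a competing item.
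2. We give a *steering attack* (Lemma 1). With $o(\log T)$ fake clicks, it makes the learner follow a prescribed schedule of lists while the real clicks are erased.
3. We use steering to *beat every horizon-free attack*, and we prove lower bounds for this setting too (Theorems 2 and 3). For example, if $\kappa_k=2^{1-k}$, the position factor is $4^{K-1}$ in [1], exactly $2^{K-1}$ for the best horizon-free attack, and at most $3/2$ with steering.

**Related Work.** Reward attacks on stochastic bandits were introduced in [2] and extended to unknown learners in [3]. For unbounded rewards, S. Zuo [4] obtained nearly matching bounds of order $\sqrt{\log T}$, using the last-round argument mentioned above. For bounded rewards, Rangi et al. [5] analyzed the attack that zeroes every non-target reward, and showed that cost $(\log T)^{1-\varepsilon}$ cannot defeat UCB. Zeng et al. [6] proved upper and lower bounds for offline data injection, with a sharp constant when the target's mean is near zero. These works concern single-item lists, and our results for $K=1$ are a sharpening of their arguments.

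For rankings, Wang et al. [9] study list poisoning and attacks on elimination-based rankers. The closest work to Section 4 is that of Chattopadhyay et al. [8], who extend the observation-free attack of Xu et al. [7]. Knowing $T$, they first zero all feedback and then boost the desired items. We borrow this outline. Their first phase alone manipulates at least order $(L/K)\max\{K^2,\mu_L^{-2}\}\log T$ rounds against CascadeUCB, and order $L\kappa_1^2\log T/(K\kappa_K^4\mu_L^2)$ rounds against PBM-UCB. Our attacker observes the interaction, as in [1], and uses this to control which items receive the zeros and at which positions. We know of no earlier lower bound on the cost of attacking these rankers when $K\ge2$.

## 2 Preliminaries

Fix $1\le K<L$ and $1>\mu_1\ge\dots\ge\mu_L>0$. As in [1], the target is item $L$. In round $t$, the learner displays an ordered list $\mathbf a_t$ of $K$ distinct items, and the user produces clicks $\mathbf r^0_t\in\{0,1\}^K$.

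**Position-based model (PBM).** There are known weights $1\ge\kappa_1\ge\dots\ge\kappa_K>0$. Item $a$ at position $k$ is clicked with probability $\kappa_k\mu_a$. Every displayed item counts as *observed*. We put $q=1$. The Bernoulli bandit is the case $K=1$, $\kappa_1=1$.

**Cascade model.** The user scans from the top, clicks item $a$ with probability $\mu_a$, and stops at the first click. The items up to and including the click are *observed*. If there is no click, all $K$ items are observed. We put $\kappa_k=1$ for all $k$ and $q=\prod_{i<K}(1-\mu_i)$.

In both models, a displayed item is observed with probability at least $q$ before any attack.

**Learners.** After $t$ rounds, let $N_a(t)$ be the number of displays of item $a$. From the feedback it receives, the learner computes the number of observations $n_a(t)$, their total position weight $w_a(t)$, and the number of clicks $s_a(t)$. Thus $\kappa_Kn_a\le w_a\le n_a\le N_a$. Write $\hat\mu_a=s_a/w_a$ and $\ell_t=c\log t$. The learner displays the $K$ items with the largest indices
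$$U_a(t)=\frac{s_a(t-1)+\sqrt{n_a(t-1)\,\ell_t}}{w_a(t-1)}\tag{1}$$
in decreasing order of index. Unobserved items have infinite index, and ties are broken arbitrarily.

Our results hold for every $c>0$. They cover UCB [10], for which [1] takes $c=9/4$, PBM-UCB [11] with $c=(1+\epsilon)/2$, and CascadeUCB [12].

## 3 Horizon-Free Attacks

### 3.1 Threat Model

We use the model of [1]. The attacker sees $\mathbf a_t$ and $\mathbf r_t^0$, and passes a vector $\mathbf r_t\in\{0,1\}^K$ to the learner. In the cascade model, $\mathbf r_t$ has at most one click. The cost is $C(T)=\sum_{t\le T}\|\mathbf r_t-\mathbf r^0_t\|_1$. We write $C'(T)\le C(T)$ for the number of altered rounds. A superscript $0$ marks statistics computed from the pre-attack feedback on the lists actually displayed.

A *horizon-free* attack is a single, possibly randomized, strategy that runs forever. Our attacks do not know $\mu$. Our lower bounds also apply to attackers who do.

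### 3.2 Attack Algorithm

The attack protects $K$ items and erases all other clicks. With a fixed protected set, this is the zeroing attack of [5] and a baseline in the experiments of [1]. We let the set adapt, so that it eventually contains the competitors that are most expensive to suppress. Put $\beta_a=(w^0_a)^{-1/4}$.

> **Algorithm 1.** Start with any set $P$ of $K$ items that contains $L$. In every round:
> 1. Erase all clicks on items outside $P$.
> 2. If some $e\in P\setminus\{L\}$ and $a\notin P$, with $w^0_e,w^0_a>0$, satisfy $\hat\mu^0_a-\beta_a>\hat\mu^0_e+\beta_e$, take one such pair and replace $e$ by $a$ in $P$.

### 3.3 Analysis

**Theorem 1.** *In either click model, let*
$$C^*=\frac{c}{\kappa_K\mu_L^2}\sum_{a=K}^{L-1}\mu_a .$$

*(a) Under Algorithm 1, almost surely,*
$$\limsup_{T\to\infty}\frac{C(T)}{\log T}\le C^*,\qquad \limsup_{T\to\infty}\frac{T-N_L(T)}{\log T}\le\frac{c(L-K)}{q\kappa_K^2\mu_L^2}.$$

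*(b) Suppose $\mu_{L-1}>\mu_L$. For every horizon-free attack, almost surely on the event $\{\liminf_T N_L(T)/T>0\}$,*
$$\limsup_{T\to\infty}\frac{C'(T)}{\log T}\ge C^*.$$

So the cost cannot be reduced by settling for a constant fraction of the rounds, or by paying only once per altered round.

*Proof sketch.* An item with no clicks drops below the target once $\sqrt{n_a\ell_t}\le\mu_Lw_a$, which leads to (a). For (b), we show that a fixed set of $K-1$ competitors eventually stays above the target. Every other competitor must then leave the list from position $K$, and its index falls below the target's by at most the effect of one observation. It returns before $\ell_t$ has grown by more than about $(\kappa_K\mu_L)^2$. A truncated potential converts these repeated exits into cost. It ignores rounds in which the item's index is far above the target's, so no edit is charged twice. Full proofs of all results are in the appendix.

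## 4 Attacks with a Known Horizon

### 4.1 Steering the Learner

**Threat Model.** The attack may now depend on $T$.

- A coefficient $\gamma$ is *attainable* if there are attacks and a constant $B$ such that, for every $\gamma'>\gamma$,
$$\mathbb P\big(N_L(T)\ge T-B\log T,\ C(T)\le\gamma'\log T\big)\to1 .$$
- It is *necessary* if, for all attacks, all $\rho>0$ and all $\gamma'<\gamma$,
$$\mathbb P\big(N_L(T)\ge\rho T,\ C(T)\le\gamma'\log T\big)\to0 .$$

**Attack Algorithm.** Put $\Lambda=\ell_T$ and $\eta=\Lambda^{-1/10}$. During the first $O(\Lambda)$ rounds, $\ell_t$ is only $O(\log\Lambda)$. After a short warm-up, the learner therefore ranks items almost entirely by empirical mean. Tiny differences between means near zero are enough to dictate its list.

Given levels $(y_a)$, the *level rule* discards the real feedback and scans the list from the top. It reports a click on $a$ exactly when $s_a<y_aw_a$. In the cascade model, it stops at the first reported click.

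A *plan* consists of a set $P\ni L$ of $K$ items, a subset $W$ of $V=[L]\setminus P$, and lists $A_1,\dots,A_J$ with durations $x_1,\dots,x_J>0$. We allow $J=0$. Writing $\kappa_{a,j}$ for the weight of the position of $a$ in $A_j$, we require
$$\Big(\sum_{j:\,a\in A_j}x_j\kappa_{a,j}\Big)^2\ \ge\sum_{j:\,a\in A_j}x_j\ >0\qquad\text{for all }a\in W.\tag{2}$$

> **Algorithm 2.**
> 1. *Warm-up.* Use the level rule with all levels equal to $\eta$ for $T_0=\lceil\eta\Lambda\rceil$ rounds. Set $\nu=\hat\mu^0_L-\sqrt\eta$ and choose a plan. (Stop attacking if some estimate is undefined or $\nu\le0$.)
> 2. *Steering.* In stage $j=1,\dots,J$, use the level rule for $\lceil x_j\Lambda/\nu^2\rceil$ rounds with $y_a=\eta-\big((j-1)(K+1)+k\big)\eta^2$. Here $k$ is the position of $a$ in $A_j$, or $K+1$ if $a\notin A_j$.
> 3. *Lift.* Use level $3\eta$ on $P$ and level $0$ on $V$, until $\hat\mu_e\ge2\eta$ for all $e\in P$.
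> 4. *Erasure.* From then on, erase clicks on $V$ and change nothing else.

**Lemma 1.** *Suppose the plan is chosen from a finite family that does not depend on $T$. There is a constant $B$ such that, for every $\varepsilon>0$, the following hold with probability tending to one.*

*(a) Steps 1–3 last at most $(\sum_jx_j+\varepsilon)\Lambda/\mu_L^2$ rounds and report at most $\varepsilon\Lambda$ clicks.*

*(b) No item of $W$ is displayed in Step 4. This step costs at most $\big(\kappa_K^{-1}\sum_{a\in V\setminus W}\mu_a+\varepsilon\big)\Lambda/\mu_L^2$.*

*(c) $N_L(T)\ge T-B\Lambda$.*

### 4.2 Position-Based Click Model

**Attack against PBM-UCB.** Let $F=\sum_k\kappa_k$, $I=\sum_k\kappa_k^2$ and $\kappa_*=I/F$. Take any $P\ni L$ of size $K$, and let $W=V$.

Within a total duration $L/I$, position $k$ has room for $\lfloor L\kappa_k^2/I\rfloor$ consecutive slots of length $\kappa_k^{-2}$. This gives at least $L-K$ slots in all. Assign one slot to each item of $V$, and fill position $k$ with the $k$-th item of $P$ at all other times. Cutting time at the slot endpoints gives a plan that satisfies (2) with equality.

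**Theorem 2.** *Against PBM-UCB, Algorithm 2 with this plan attains*
$$\frac{cL\mu_1}{\kappa_*\mu_L^2}.$$
*If $\mu_{L-1}>\mu_L$, then*
$$\frac{c(L-K)\mu_{L-1}}{11\,\kappa_*\mu_L^2}$$
*is necessary, and for the Bernoulli bandit $C^*$ is necessary.*

*Proof sketch.* The upper bound follows from Lemma 1. For the lower bound, an item suppressed at positions of weight at most $2\kappa_*$ needs many observations, and so is itself expensive. Suppressing an item at a higher position forces the attacker to suppress everything below it, which accounts for at least half of the total position weight.

For $L\ge2K$, the two bounds differ by a factor of at most $22\mu_1/\mu_{L-1}$. Hence the dependence on $L$, $K$ and the whole vector $\kappa$ is optimal. Since $\kappa_*\ge\max\{\kappa_K,\kappa_1/\sqrt K\}$, the coefficient stays bounded as $\kappa_K\to0$ with $\kappa_1$ fixed, whereas $C^*$ diverges.

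### 4.3 Cascade Click Model

**Attack against CascadeUCB.** Let $\pi(0)=0$ and $\pi(m)=\max\{1,m/K\}$ for $m\ge1$. Define
$$\Gamma=\min_{0\le m\le L-K}\Big\{\pi(m)+\sum_{a=K+m}^{L-1}\mu_a\Big\}.\tag{3}$$
After the warm-up, sort the non-target items by decreasing $\hat\mu^0_a$, and choose $m$ to minimize (3) for these estimates. Put the target and the first $K-1$ items in $P$, and the next $m$ items in $W$. Choose the lists as follows.

- If $m\ge K$, arrange $W$ in a cycle and use each of its $m$ windows of length $K$ for duration $1/K$.
- If $0<m<K$, use one list containing $W$, padded from $P$, for duration $1$.
- If $m=0$, use no list.

In each case (2) holds and the total duration is $\pi(m)$.

**Theorem 3.** *Against CascadeUCB, Algorithm 2 with this plan attains $c\Gamma/\mu_L^2$. If $\mu_{L-1}>\mu_L$, then $c\Gamma/(2\mu_L^2)$ is necessary.*

*Proof sketch.* A steered round contains at most one real click, which gives the upper bound. For the lower bound, we assign prices of total at least $\Gamma$ to the suppressed items. The prices define a potential that an altered round increases by at most two.

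If $L\ge2K$ and $\mu_{L-1}\ge1/2$, this attack is cheaper than every horizon-free attack by a factor of at least $K/2$. In particular, no doubling scheme can remove the knowledge of $T$ while losing only a universal constant.

## 5 Concluding Remarks

We have determined the horizon-free attack cost for UCB, PBM-UCB and CascadeUCB, and shown that knowing the horizon helps against rankers but not against single-item UCB. Our results are asymptotic in $T$ for a fixed instance, so they do not say which attack is cheapest at a given moderate horizon. The lower bounds assume that the target is strictly the least attractive item. The exact known-horizon constants remain open for $K\ge2$. We have not addressed attacks on arbitrary learners, the subject of Theorem 4 in [1].

## Appendix A: Proofs

### A.1 Regular Runs

Let $Y$ be a martingale starting at zero whose increments are bounded by one and vanish unless item $a$ is displayed. The list is chosen before the clicks, so indexing $Y$ by the displays of $a$ gives another martingale. Azuma's inequality and a union bound yield
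$$\mathbb P\big(\exists t:\ |Y(t)|>bN_a(t)^{2/3}\big)\le\sum_{n\ge1}2e^{-b^2n^{1/3}/2}.\tag{4}$$
The right side tends to zero as $b\to\infty$.

Apply (4) to $X_a=s_a^0-\mu_aw_a^0$, and to $n_a^0$ minus its compensator. That compensator is at least $qN_a$. Call a run *$b$-regular* if, for all items and all times,
$$|X_a|\le bN_a^{2/3},\qquad n^0_a\ge qN_a-bN_a^{2/3}.$$
The probability of this event tends to one as $b\to\infty$, uniformly over attacks. In particular, almost every infinite run is $b$-regular for some $b$. Below, implicit constants may depend on the instance and on $b$. In A.2 and A.3 they may also depend on the run.

An altered round changes each of $n_a,w_a,s_a$ by at most one. On a regular run, therefore,
$$N_a=O(1+w_a+C),\qquad s_a-\mu_aw_a=O(C+N_a^{2/3}).\tag{5}$$
We use two consequences, in which all statistics are taken at time $t-1$.

**(F1)** If $N_a$ is large and $C+\ell_t\le N_a^{1/3}$, then $U_a(t)=\mu_a+O(N_a^{-1/3})$. Indeed, (5) gives $w_a=\Omega(N_a)$, and we substitute into (1).

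**(F2)** If $\Delta_a>0$ and $U_a(t)\le\mu_L+\Delta_a/2$, then $N_a=O(1+C)$. Indeed, $\Delta_aw_a/2\le\mu_aw_a-s_a$, so (5) gives $N_a=O(1+C+N_a^{2/3})$.

### A.2 Proof of Theorem 1(a)

Fix a regular run. We first show that every item is displayed infinitely often. If $a$ is never displayed after round $t_0$, then $U_a(t)\ge\sqrt{\ell_t/t_0}$ for $t>t_0$. The top item $e$ has at least this index, while $U_e(t)\le(1+\sqrt{\ell_t/n_e})/\kappa_K$. So the observation count of the top item is bounded over all large $t$. This is impossible, because the top item is always observed.

Consequently $w^0_a\to\infty$, and eventually $|\hat\mu^0_a-\mu_a|=O((w^0_a)^{-1/3})<\beta_a$ for every $a$. From then on, each swap strictly increases $\sum_{e\in P}\mu_e$, so $P$ is eventually constant. Since $\beta_a\to0$, no item of the final set $V=[L]\setminus P$ is more attractive than an item of $P\setminus\{L\}$. Hence $\sum_{a\in V}\mu_a=\sum_{a=K}^{L-1}\mu_a$. Moreover,
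$$s_a=O(1)\ \ (a\in V),\qquad s_e=s_e^0-O(1)\ \ (e\in P),\qquad C=\sum_{a\in V}s^0_a+O(1).$$

Suppose that $\liminf_tU_e(t)\ge u>0$ for all $e\in P$. Whenever $a\in V$ is displayed, some item of $P$ is omitted, so
$$(u-o(1))\,w_a(t-1)\le O(1)+\sqrt{w_a(t-1)\,\ell_t/\kappa_K}.$$
Applying this at the last display up to $T$ gives $w_a(T)\le(1+o(1))\ell_T/(\kappa_Ku^2)$. Erasing a click never removes an observation, so $w^0_a\le w_a$. By regularity,
$$N_a(T)\le\frac{(1+o(1))\ell_T}{q\kappa_K^2u^2}\quad(a\in V),\qquad C(T)\le\frac{(1+o(1))\ell_T}{\kappa_Ku^2}\sum_{a\in V}\mu_a.\tag{6}$$

For $e\in P$, regularity gives $U_e\ge s_e/N_e\ge q\kappa_K\mu_L-o(1)$. Thus (6) holds with $u=q\kappa_K\mu_L$. It follows that $C(t)=O(\log t)$ and $N_e(t)=t-O(\log t)$ for $e\in P$. By (F1), $U_e(t)\to\mu_e\ge\mu_L$. So (6) also holds with $u=\mu_L$. Since $T-N_L(T)\le\sum_{a\in V}N_a(T)$, both claims follow. ∎

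### A.3 Proof of Theorem 1(b)

Fix a regular run with $\liminf N_L(t)/t>0$. We may assume $C'(t)=O(\log t)$, since otherwise there is nothing to prove. Then $C(t)=O(\log t)$, and (F1) gives $U_L(t)=\mu_L+O(t^{-1/3})$.

**Step 1: the list stabilizes.** For large $t$, the target is displayed in some round of $[t+2,t^2]$. Otherwise we would have $N_L(t^2)\le t+1$.

Let $H(t)=\{a<L:N_a(t)\ge t/L\}$. The display counts sum to $Kt$ and each is at most $t$, so at least $K$ of them are at least $t/L$. Hence $|H(t)|\ge K-1$. By (F1), each $a\in H(t)\cup H(t+1)$ has index $\mu_a+o(1)$ throughout $[t+2,t^2]$, which exceeds the target's index. So this union has at most $K-1$ elements.

It follows that $H(t)$ equals a fixed set $H$ of size $K-1$ for all large $t$, and that $U_e(t)\to\mu_e$ for $e\in H$. Put $V=[L-1]\setminus H$. For large $t$ and $a\in V$:

1. If $L$ is displayed, the list consists of $H\cup\{L\}$, and $U_a(t)\le U_L(t)$.
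2. If $a$ is displayed, then $U_a(t)\ge U_L(t)$.
3. If $a$ is displayed and $U_a(t)\le\mu_L+\Delta_{L-1}/2$, then $a$ is at position $K$.

Apply property 1 and (F2) at a target display in $[t+2,t^2]$. This gives $N_a(t)=O(\log t)$ for $a\in V$, and hence
$$t-N_L(t)=O(\log t).\tag{7}$$
In particular, the target is displayed in some round $u\in[t/2,t]$. In that round $\sqrt{\ell_u/n_a}\le U_a(u)\le1$. Therefore $n_a(t)=\Theta(\log t)$.

**Step 2: pauses are short.** Fix $a\in V$. Let its $j$-th post-attack observation occur in round $\tau_j$, at position $k_j$, with reported bit $\chi_j$. Define
$$G_a(t)=s_a(t-1)+\sqrt{n_a(t-1)\ell_t}-\mu_Lw_a(t-1).$$
Once $a$ has been observed, $G_a(t)=w_a(t-1)(U_a(t)-\mu_L)$. Put
$$g_j=G_a(\tau_j),\qquad z_j=\ell_{\tau_j},\qquad d_j=z_{j+1}-z_j .$$
By Step 1, $z_j=\Theta(j)$, so $\tau_j$ grows exponentially. Property 2 then gives $g_j\ge-o(1)$. By definition,
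$$g_{j+1}-g_j=\chi_j-\mu_L\kappa_{k_j}+v_j,\qquad v_j:=\sqrt{jz_{j+1}}-\sqrt{(j-1)z_j}\ \ge\sqrt{d_j}.\tag{8}$$
The inequality is Cauchy–Schwarz applied to the product $((j-1)+1)(z_j+d_j)$.

Call $j$ a *pause* if the target is displayed strictly between $\tau_j$ and $\tau_{j+1}$. If $j$ is not a pause, (7) gives $\tau_{j+1}-\tau_j=O(j)$, so $d_j=O(j/\tau_j)$. These $d_j$ have a finite sum.

Now let $j$ be a large pause, and let $u$ be the last target display before $\tau_{j+1}$. Property 1 gives $G_a(u)\le o(1)$. By (7), $\tau_{j+1}-u=O(j)$, so
$$g_{j+1}=G_a(u)+\sqrt j\,\big(\sqrt{z_{j+1}}-\sqrt{\ell_u}\big)\le o(1).$$
By (8), $g_j\le g_{j+1}+\mu_L\le2$. Thus $U_a(\tau_j)\le\mu_L+O(1/j)$, and $k_j=K$ by property 3.

Put $p=\kappa_K\mu_L$. Using (8) again, together with $g_j\ge-o(1)$, we get $\sqrt{d_j}\le v_j\le p+o(1)$. So at large pauses,
$$\kappa_K\Delta_a+v_j\ \ge\ (1-o(1))\,d_j\Big(\frac{\kappa_K\Delta_a}{p^2}+\frac1p\Big)=(1-o(1))\frac{\mu_a\,d_j}{\kappa_K\mu_L^2}.\tag{9}$$

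We have also shown that the whole sequence $(d_j)$ is bounded. Hence
$$v_j=\frac{z_j+jd_j}{\sqrt{jz_{j+1}}+\sqrt{(j-1)z_j}}=O(1),$$
and there is a constant $B$ with $|g_{j+1}-g_j|\le B$ for all $j$.

**Step 3: a truncated potential.** Fix an integer $R\ge2$. Let $\phi(g)=\min\{1,\max\{0,2-g/R\}\}$ and $\Phi(g)=\int_0^g\phi$. Since $\phi$ is $1/R$-Lipschitz,
$$\phi(g_j)(g_{j+1}-g_j)\le\Phi(g_{j+1})-\Phi(g_j)+\frac{B^2}{2R}.$$
Also $\Phi\le2R$ and $g_1=0$. With $n=n_a(T)$, identity (8) therefore gives
$$Z_a:=\sum_{j\le n}\phi(g_j)(\mu_a\kappa_{k_j}-\chi_j)\ \ge\ \sum_{j\le n}\phi(g_j)(\kappa_{k_j}\Delta_a+v_j)-2R-\frac{B^2n}{2R}.$$
Every term of the last sum is nonnegative, and $\phi(g_j)=1$ at large pauses. Since $\tau_{n+1}>T$, the $d_j$ at pauses $j\le n$ sum to at least $\ell_T-O(1)$. By (9),
$$Z_a\ge(1-o(1))\frac{\mu_a\ell_T}{\kappa_K\mu_L^2}-2R-\frac{B^2n_a(T)}{2R}.\tag{10}$$

**Step 4: charging the altered rounds.** Let $\xi_a(t)$ be the increment of $\mu_aw_a-s_a$ in round $t$, and let $\xi^0_a(t)$ be its pre-attack counterpart. Then $Z_a=\sum_{t\le T}\phi(G_a(t))\xi_a(t)$.

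The weights $\phi(G_a(t))$ are predictable. By (4), almost surely, for all $a\in V$ and all integers $R\ge2$,
$$\sum_{t\le T}\phi(G_a(t))\,\xi^0_a(t)=O(N_a(T)^{2/3})=o(\log T).$$
If $a$ is at position $k$, both $\xi_a(t)$ and $\xi_a^0(t)$ lie in $[\mu_a\kappa_k-1,\mu_a\kappa_k]$. So they differ by at most one. They agree if the round is unaltered or $a$ is not displayed.

For large $t$, the inequality $\phi(G_a(t))>0$ implies $U_a(t)\le\mu_L+2R/w_a=\mu_L+o(1)$. By property 3, at most one displayed item of $V$ has positive weight. Therefore
$$\sum_{a\in V}Z_a\le C'(T)+o(\log T).$$
Combine this with (10) and divide by $\log T$. Let $T\to\infty$ and then $R\to\infty$, noting that $B$ and the bound $n_a(T)=O(\log T)$ do not depend on $R$. Since $V$ consists of $L-K$ non-target items, $\sum_{a\in V}\mu_a\ge\sum_{a=K}^{L-1}\mu_a$, and the claim follows. ∎

### A.4 Proof of Lemma 1

Fix $b$. It suffices to prove the claims on $b$-regular runs for all large $T$, with $B$ independent of $b$.

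**Warm-up.** The level rule maintains $|s_a-\eta w_a|\le1$. Some item $e$ is on top in at least $T_0/L$ warm-up rounds. In the last such round $t$, we have $n_e\ge T_0/L-1$ and $\ell_t\ge4$. All indices are then finite, and
$$\tfrac12\sqrt{\ell_t/n_a}\le U_a(t)-\eta\le\tfrac{2}{\kappa_K}\sqrt{\ell_t/n_a}.$$
Since $U_a(t)\le U_e(t)$, we get $n_a\ge\kappa_K^2n_e/16$. Hence $w_a(T_0)=\Omega(\Lambda^{9/10})$ for every $a$. Regularity gives
$$\hat\mu_a^0(T_0)=\mu_a+O(\eta^3),\qquad \nu=\mu_L-(1+o(1))\sqrt\eta.\tag{11}$$
For $T_0<t\le\Lambda^4$, it also follows that $0\le U_a(t)-\hat\mu_a(t-1)\le\eta^4$, and that one observation changes $\hat\mu_a$ by at most $\eta^4$.

We use the following fact twice.

**(F3)** Suppose that, within the first $O(\Lambda)$ rounds, an item receives a run of zeros while its mean stays in $\eta\pm O(\eta^2)$. Then the run has length $O(\eta\Lambda)$. Indeed, $s_a$ is fixed, so $w_a=s_a/\hat\mu_a$ grows by a factor $1+O(\eta)$.

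**Steering.** Step 2 ends at a time $T_1=O(\Lambda)$. Each item's level is nonincreasing through Steps 1 and 2. An observation raises a mean that is below its level and lowers any other mean. So throughout Step 2,
$$y_a-\eta^4\le\hat\mu_a\le\eta+\eta^4 .$$
In particular, only $O(\eta\Lambda)$ clicks are reported.

Call $a$ *high* if $\hat\mu_a>y_a+\eta^4$. Within a stage, an item that is not high never becomes high, and a high item receives only zeros. By (F3), there are $O(\eta\Lambda)$ observations of high items in total.

Suppose that in stage $j$ the displayed list first differs from $A_j$ at a position where it shows $a$ instead of $e$. Then $y_a\le y_e-\eta^2$ and $U_a\ge U_e$. Therefore
$$\hat\mu_a\ge\hat\mu_e-\eta^4\ge y_e-2\eta^4>y_a+\eta^4,$$
so $a$ is high. It is observed unless a click is reported in that round. Thus, apart from $O(\eta\Lambda)$ rounds, stage $j$ displays $A_j$ and all its items are observed. At time $T_1$,
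$$n_a=\frac{\Lambda}{\nu^2}\sum_{j:\,a\in A_j}x_j+O(\eta\Lambda),\qquad w_a=\frac{\Lambda}{\nu^2}\sum_{j:\,a\in A_j}x_j\kappa_{a,j}+O(\eta\Lambda).\tag{12}$$

**Lift.** Consider the first $\lfloor\Lambda\rfloor$ rounds of Step 3, or all its rounds if it is shorter. The means on $P$ stay in $[\eta-O(\eta^2),4\eta]$, so $O(\eta\Lambda)$ clicks are reported.

A displayed item of $V$ has index at least that of some item of $P$. Its mean is therefore at least $\eta-O(\eta^2)$. It receives only zeros, so by (F3) the items of $V$ are observed $O(\eta\Lambda)$ times.

In a round with no reported click and no observed item of $V$, the list consists of $P$ and all its means are at least $3\eta$. Step 3 would already have ended before such a round. So Step 3 ends at a time $T_2=T_1+O(\eta\Lambda)$, and (12) still holds at $T_2$. This proves (a).

**Erasure, up to round $\Lambda^4$.** From now on, $\hat\mu_a\le\eta+\eta^4$ for $a\in V$. We show by induction that the list consists of $P$ for $T_2<t\le\Lambda^4$.

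If this holds before round $t$, nothing has been altered since $T_2$. Since $\mu_e\ge2\eta$, for $e\in P$ we have
$$s_e(t-1)\ge2\eta\,w_e(t-1)+X_e(t-1)-X_e(T_2).$$
By (5), $N_e=O(w_e+\Lambda)$. As $w_e=\Omega(\Lambda^{9/10})$, both $X_e$ terms are $O(\Lambda^{-7/30}w_e)=o(\eta w_e)$. Hence $U_e(t)\ge(2-o(1))\eta$, while $U_a(t)\le\eta+2\eta^4$ for $a\in V$. This completes the induction.

**Erasure, after round $\Lambda^4$.** We show by induction that $U_e(t)\ge\mu_L-\eta$ for all $e\in P$ and $\Lambda^4<t\le T$.

Assume this before round $t$. Each display of $a\in V$ in Step 4 so far required $(\mu_L-3\eta)w_a\le\sqrt{w_a\Lambda/\kappa_K}$. Consequently,
$$w_a(t-1)-w_a(T_2)\le1+\frac{\Lambda}{\kappa_K(\mu_L-3\eta)^2}.\tag{13}$$
Erasures never remove observations, so the same bound holds for the increase of $w^0_a$. Since $w_a^0(T_2)\le T_2$, regularity gives $\sum_{a\in V}N_a(t-1)\le B\Lambda$ for large $T$, with $B$ independent of $b$ and $t$. Thus $C(t-1)=O(\Lambda)$ and $N_e(t-1)\ge t-1-B\Lambda$. Now (F1) completes the induction. The same bounds then hold at time $T$, which proves (c).

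Let $a\in W$. Until its first display in Step 4, (2), (11) and (12) give
$$U_a(t)\le2\eta+\frac{\sqrt{n_a\Lambda}}{w_a}\le\nu+O(\eta)<\mu_L-\eta .$$
So that display never occurs. The cost of Step 4 is then the number of real clicks on $V\setminus W$ during that step. For each such item, this number is $\mu_a$ times the increase of $w_a^0$, up to an error $O(\Lambda^{2/3})$. Now (13) proves (b). ∎

### A.5 Common Part of the Known-Horizon Lower Bounds

Assume $\mu_{L-1}>\mu_L$. If $\gamma$ is not necessary, then for some $b$, $\rho>0$ and $\gamma'<\gamma$ there is a sequence of $b$-regular runs with
$$T\to\infty,\qquad N_L(T)\ge\rho T,\qquad C(T)\le\gamma'\log T .$$
So it suffices to bound $C(T)$ from below along any sequence of $b$-regular runs with $N_L(T)\ge\rho T$ and $C(T)=O(\Lambda)$.

Let $T'\ge\rho T$ be the last round in which the target is displayed. Let $P$ be the set displayed in that round, and let $V=[L]\setminus P$. By (F1), $U_L(T')=\mu_L+o(1)$. By (F2), $N_a(T')=O(\Lambda)$ for $a\in V$. Hence all but $O(\Lambda)$ of the first $T'$ rounds display $P$. By (F1) again,
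$$U_e(t)=\mu_e+O(\Lambda^{-4/3})\qquad(e\in P,\ \ \Lambda^4/2\le t\le T').\tag{14}$$

Put $D_a=\mu_Lw_a-s_a$. If a round $t$ in this range displays $P$, then $U_a(t)\le U_L(t)$ for $a\in V$. This forces $n_a\ge1$. Since $w_a=O(\Lambda)$, it also gives
$$D_a(t-1)\ge(1-o(1))\sqrt{n_a(t-1)\,\ell_t}.\tag{15}$$
We always have $n_a\ge D_a/\mu_L$. So at time $T'$, for $a\in V$,
$$D_a\ge(1-o(1))\sqrt{n_a\Lambda},\qquad D_a\ge(1-o(1))\frac{\Lambda}{\mu_L},\qquad \mu_aw_a-s_a\ge\frac{\mu_a}{\mu_L}D_a.\tag{16}$$
The last inequality uses only $s_a\ge0$ and $\mu_a\ge\mu_L$.

### A.6 Proof of Theorem 2

**Upper bound.** The cost of Steps 1–3 is at most the number of reported clicks plus the number of real clicks. On a regular run, the first number is $o(\Lambda)$. The second is
$$\sum_a\mu_aw_a(T_2)+o(\Lambda)\le\mu_1FT_2+o(\Lambda).$$
By Lemma 1, $T_2\le(L/I+o(1))\Lambda/\mu_L^2$. Step 4 costs nothing, because $W=V$. This gives the stated coefficient.

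**Lower bound.** Work in the setting of A.5. In the PBM we have $w_a=w_a^0$. So the total cost $C_a$ spent on item $a$ satisfies, for every $t\le T$,
$$C_a\ge s^0_a(t)-s_a(t)=\mu_aw_a(t)-s_a(t)+X_a(t).\tag{17}$$
By (16), $C_a\ge(1-o(1))\mu_a\Lambda/\mu_L^2$ for each $a\in V$. Summing over $V$ proves the claim for the Bernoulli bandit.

For the general claim, put $E=\mu_{L-1}\Lambda/(\kappa_*\mu_L^2)$. Define $Q_a=\max\{D_a,0\}^2/n_a$, with $Q_a=0$ when $n_a=0$. By Cauchy–Schwarz, an observation at position $k$ increases $Q_a$ by at most $\mu_L^2\kappa_k^2\le1$. By (16), $Q_a(T')\ge(1-o(1))\Lambda$ for $a\in V$.

Call round $t$ a *record* for $a$ if $Q_a(t)>\max_{u<t}Q_a(u)$. Call $a\in V$ *fast* if it has a record $t\le T'$, with $Q_a(t)>\Lambda/2$, at a position $k$ with $\kappa_k>2\kappa_*$. Otherwise call it *slow*. Let $M_f$ and $M_s$ be the numbers of fast and slow items.

*Slow items.* For a slow item, the running maximum of $Q_a$ climbs from at most $\Lambda/2$ to at least $(1-o(1))\Lambda$ in steps of at most $4\mu_L^2\kappa_*^2$. Hence $n_a(T')\ge(1-o(1))\Lambda/(8\mu_L^2\kappa_*^2)$. By (16) and (17), $C_a\ge(1-o(1))E/\sqrt8$. Therefore
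$$M_sE\le\sqrt8\,C(T)+o(\Lambda).\tag{18}$$

*Fast items.* Let round $t$ and position $k$ witness that $a$ is fast. Since $\kappa_K\le\kappa_*$, we have $k<K$. Also $Q_a(t-1)>\Lambda/2-1$. Put $\theta=D_a(t-1)/w_a(t-1)\in(0,\mu_L]$. Then (1) reads
$$U_a(t)=\mu_L-\theta\Big(1-\sqrt{\ell_t/Q_a(t-1)}\Big).\tag{19}$$

We claim that $t<\Lambda^4$. Otherwise some round in $[t/2,t]$ displays $P$. By (15) and the record property, $Q_a(t-1)\ge(1-o(1))\ell_t$. So (19) gives $U_a(t)\le\mu_L+o(1)$. By (14), all $K-1$ items of $P\setminus\{L\}$ then precede $a$, contradicting $k<K$.

Thus $\ell_t=O(\log\Lambda)$, and (19) gives $U_a(t)=\mu_L-(1-o(1))\theta$. Let $S$ be the set of non-target items that are not in the first $k-1$ positions in round $t$. Each $e\in S$ has $U_e(t)\le U_a(t)$, so $N_e(t-1)=O(\Lambda)$ by (F2). By (17) and $\theta\le\mu_L$,
$$C_e\ge(\Delta_e+\theta)\,w_e(t-1)-o(\Lambda)\ge\frac{\mu_{L-1}}{\mu_L}\,\theta\,w_e(t-1)-o(\Lambda).$$
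At most $k$ items lie outside $S$. In any round, their total position weight is at most $\sum_{i\le k}\kappa_i\le I/(2\kappa_*)=F/2$. Hence $\sum_{e\in S}w_e(t-1)\ge(t-1)F/2$. Summing the costs over $S$ gives
$$\theta\,(t-1)\le h:=\frac{2\mu_L\,(C(T)+o(\Lambda))}{\mu_{L-1}F},$$
where one value of $h$ can be taken for all fast items.

Let $\kappa_a(u)$ be the position weight of $a$ in round $u$, or zero if $a$ is absent. For $u<t$ we have $\theta\le\min\{\mu_L,h/u\}$. By Cauchy–Schwarz,
$$\frac\Lambda2-1\le Q_a(t-1)=\theta^2\,\frac{w_a(t-1)^2}{n_a(t-1)}\le\sum_{u\le T}\kappa_a(u)^2\min\{\mu_L,h/u\}^2 .$$
Sum this over the fast items, using $\sum_a\kappa_a(u)^2=I$:
$$M_f\Big(\frac\Lambda2-1\Big)\le I\int_0^\infty\min\{\mu_L,h/u\}^2\,du=2I\mu_Lh .$$
Substituting $h$ gives $M_fE\le8\,C(T)+o(\Lambda)$. Adding (18), we obtain
$$(L-K)E\le(8+\sqrt8)\,C(T)+o(\Lambda).$$
Since $8+\sqrt8<11$, the theorem follows. ∎

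### A.7 Proof of Theorem 3

**Upper bound.** The plan is determined by $m$ and an ordering of the items, so it belongs to a finite family. Each round has at most one real click. By Lemma 1, the total cost is at most
$$\Big(\pi(m)+\sum_{a\in V\setminus W}\mu_a+o(1)\Big)\frac{\Lambda}{\mu_L^2}.$$
By (11), the estimates and their sorted values are within $o(1)$ of the true ones. The choice of $m$ therefore makes the bracket equal to $\Gamma+o(1)$.

**Lower bound.** Write $u_i=\mu_{K+i-1}$ for $1\le i\le L-K$, and let $k=\min\{K,L-K\}$. We construct prices $0\le\lambda_i\le u_i$ such that any set of at most $K$ prices sums to at most one, and $\sum_i\lambda_i\ge\Gamma$.

If $\sum_{i\le k}u_i\le1$, take $\lambda_i=u_i$ and compare with $m=0$ in (3). Otherwise, choose $h$ with $\sum_{i\le k}\min\{u_i,h\}=1$, and take $\lambda_i=\min\{u_i,h\}$. These prices are nonincreasing, so any $K$ or fewer of them sum to at most one. Let $m=\max\{k,|\{i:u_i>h\}|\}$. Then $\lambda_i=u_i$ for $i>m$, and there are two cases.

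- If $m=k$, then $\sum_{i\le m}\lambda_i=1=\pi(m)$.
- If $m>k$, then $k=K$ and $h=1/K$, so $\sum_{i\le m}\lambda_i=m/K=\pi(m)$.

In both cases $\sum_i\lambda_i\ge\Gamma$.

Now work in the setting of A.5. The $i$-th most attractive item of $V$ has mean at least $u_i$. Give it the $i$-th price, and write $\lambda_a$ for the price of item $a$. Then $\lambda_a\le\mu_a$. At time $T'$, consider
$$\Psi=\sum_{a\in V}\lambda_a\Big(n_a-\frac{s_a}{\mu_a}\Big).$$
Since $w_a=n_a$ in the cascade model, (16) gives $\Psi\ge(1-o(1))\Gamma\Lambda/\mu_L^2$.

The pre-attack counterpart of $\Psi$ is $-\sum_{a\in V}\lambda_aX_a/\mu_a=O(\Lambda^{2/3})$. An altered round adds at most one observation for each displayed item, which contributes at most one to $\Psi$. It also removes at most one click, which contributes at most $\max_a\lambda_a/\mu_a\le1$. Removing observations or adding clicks only lowers $\Psi$. Hence $\Psi\le2C'(T)+o(\Lambda)$, and
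$$C(T)\ge C'(T)\ge(1-o(1))\frac{\Gamma\Lambda}{2\mu_L^2}.\qquad∎$$
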